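# Exact Convergence Regions for the Grand Scheme of Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Malekmohammadi, Shaloudegi, Hu and Yu showed that several federated learning (FL) algorithms are instances of one scheme with three relaxation parameters. We ask for which parameter values this scheme converges on every convex problem. With proximal local updates, the answer is a box in suitable coordinates. Our main result concerns FedAvg with $k$ local gradient steps of size at most $1/L$. It converges on all convex $L$-smooth problems that have a fixed point if and only if the server step size is below
$$\frac{2}{1+\cos^{k+1}\frac{\pi}{k+1}}.$$
The theory of averaged operators guarantees only $1+1/k$, and beyond that value a round need not be nonexpansive. Our proof covers every average of compositions of $k$ proximal maps. In particular, it raises the classical relaxation bound for alternating projections, and for forward-backward splitting with step $1/L$, from $3/2$ to $16/9$.

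## 1 Introduction

In federated learning (FL), users improve a shared model on their own data and a server combines the results. Algorithms differ in the local update [1–3] and in the way the server uses it. Moving past the plain average is a simple and much studied way of saving communication rounds [4–7].

Malekmohammadi et al. [8] placed FedAvg, FedProx, FedSplit, FedPi and FedRP in a *grand scheme* with three relaxation parameters. They noted that the scheme is nonexpansive in a certain range, and that other parameter values give new algorithms. We ask which values are safe, in the sense that the iterates converge on every convex problem.

For proximal local updates we determine all safe values by a short argument. Much of this region is covered by work on generalized Douglas-Rachford splitting [17–19], and the benefit of having one linear operator is familiar from [15].

Our main contribution is the answer for FedAvg with $k$ local steps of size at most $1/L$. Here the parameters reduce to a server step size $a$. To our knowledge, the best general guarantee is $a<1+1/k$. It follows from the composition rule for averaged operators [9, 10], which was brought to FL in [11] and is tight for general operators [12]. For quadratic losses every $a<2$ is safe, since FedAvg is then gradient descent on a surrogate loss [13], but in general there is no such surrogate [14]. The recent analysis of large server steps in [7] treats identically distributed users and smaller local steps. We prove that the exact threshold is $2/(1+\cos^{k+1}\frac{\pi}{k+1})$.

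The number $-\cos^{k+1}\frac{\pi}{k+1}$ is known in linear algebra as the leftmost point reached by numerical ranges of products of $k$ projections, see [16]. The difficulty is to show that nonlinear maps, which can act differently in every round, do no worse. We use the multiplier method of absolute stability theory [20–22], which was adapted to optimization in [23]. The new ingredient is a family of multipliers, one per local step, that is exact for every $k$.

Section 2 fixes notation. Section 3 states the results and gives the counterexamples. Section 4 proves convergence of FedAvg below the threshold, and Sect. 5 concludes.

## 2 Background

There are $m$ users with closed proper convex functions $f_i$ on $\mathbb R^d$ and positive weights $\lambda_i$ that sum to 1. All users take part in every round, and local updates are exact. The Moreau envelope of $f$ is
$$\mathsf M_f^\eta(w)=\min_x\ \tfrac1{2\eta}\|x-w\|^2+f(x),$$
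and the proximal map $\mathsf P_f^\eta(w)$ is the minimizer. We use Moreau's characterization of these maps.

**Theorem 1** ([24]) *A map $\mathbb R^d\to\mathbb R^d$ is the proximal map of a closed proper convex function iff it is nonexpansive and is the gradient of a convex function.*

Consequently, if $P$ is a proximal map, so are $x\mapsto P(v+x)-P(v)$ and $\theta P$ for $\theta\in[0,1]$. The gradient step $\mathsf G_f^\eta=\mathrm{id}-\eta\nabla f$ is also a proximal map when $f$ is convex and $L$-smooth and $\eta\le1/L$.

Equip $\mathbb R^{dm}$ with the inner product $\sum_i\lambda_iu_i^\top v_i$. Let $H$ be the subspace on which all $m$ blocks agree, let $\mathsf P_H$ be the projection onto it, and let $\mathsf P^\eta_{\mathsf f}$ apply $\mathsf P^\eta_{f_i}$ to block $i$. With constant parameters, the grand scheme of [8] is
$$\begin{aligned}\mathsf z_{t+1}&=(1-\alpha)\mathsf u_t+\alpha\mathsf P^\eta_{\mathsf f}\mathsf u_t,\\ \mathsf w_{t+1}&=(1-\beta)\mathsf z_{t+1}+\beta\mathsf P_H\mathsf z_{t+1},\\ \mathsf u_{t+1}&=(1-\gamma)\mathsf u_t+\gamma\mathsf w_{t+1}.\end{aligned}\tag{1}$$
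FedProx, FedSplit, FedPi and FedRP have $(\alpha,\beta,\gamma)=(1,1,1)$, $(2,2,1)$, $(2,2,\frac12)$ and $(2,1,1)$, respectively. FedAvg has the parameters of FedProx, with $k$ gradient steps in place of the proximal map.

## 3 Convergence Regions

### 3.1 Proximal Updates as a Weighted Fejér Iteration

**Theorem 2** *Let $\alpha,\beta,\gamma>0$, and put $a=\alpha\gamma$, $b=\beta\gamma$ and $e=\gamma(\alpha+\beta-\alpha\beta)$. The iterates of* (1) *converge from every starting point, on every convex problem for which* (1) *has a fixed point, iff*
$$a<2,\qquad b<2,\qquad 0\le e<2.\tag{2}$$
*In that case the weighted average of the blocks of the limit minimizes $\sum_i\lambda_i\mathsf M^{\tau}_{f_i}$, where $\tau=\eta e/b$ and $\mathsf M_f^0:=f$.*

*Proof* Write $\mathsf p=\mathsf P_{\mathsf f}^\eta\mathsf u$ and $\mathsf g=\mathsf u-\mathsf p$. In components along $H$ and $H^\perp$, one round is
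$$\mathsf u^+_H=\mathsf p_H+(1-a)\mathsf g_H,\qquad \mathsf u^+_\perp=(1-b)\mathsf p_\perp+(1-e)\mathsf g_\perp.\tag{3}$$
If all $f_i$ vanish then $\mathsf g=0$, and if all are the indicator of $\{0\}$ then $\mathsf p=0$. These two problems show that (2) is necessary.

Assume (2), and let $\mathsf u,\mathsf p,\mathsf g$ now denote differences from their values at a fixed point. They still satisfy (3), and $\langle\mathsf p,\mathsf g\rangle\ge0$ by monotonicity. Put $s=1-(1-b)(1-e)>0$ and $E=\|\mathsf u_H\|^2/a+\|\mathsf u_\perp\|^2/s$. Expanding the squares gives
$$E-E^+=2\langle\mathsf p,\mathsf g\rangle+(2-a)\|\mathsf g_H\|^2+\frac{b(2-b)\|\mathsf p_\perp\|^2+e(2-e)\|\mathsf g_\perp\|^2}{s}.$$
Hence the iterates are bounded, and $\mathsf u-\mathsf u^+=a\mathsf g_H+b\mathsf p_\perp+e\mathsf g_\perp$ tends to zero. Every cluster point is therefore fixed. Since $E$ centered at such a point is nonincreasing, the whole sequence converges.

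In the original variables, a fixed point has $\sum_i\lambda_ig_i=0$ and $p_i+(e/b)g_i=\bar w$ for all $i$, where $\bar w=\sum_i\lambda_iu_i$. As $g_i/\eta\in\partial f_i(p_i)$, we get $g_i/\eta\in\partial\mathsf M^\tau_{f_i}(\bar w)$. This proves the last claim. □

### 3.2 FedAvg as an Average of Proximal Compositions

Now use $k$ local gradient steps, keep $\beta=1$, and start in $H$. All blocks stay equal, and with $a=\alpha\gamma$ the scheme becomes
$$w_{t+1}=w_t+a\,(Tw_t-w_t),\tag{4}$$
where $T=\sum_i\lambda_i(\mathsf G^\eta_{f_i})^k$. For convex $L$-smooth losses and $\eta\le1/L$, this map belongs to the class $\mathcal T_k$ of all maps
$$T=\sum_i\lambda_i\,P_{i,k}\circ\cdots\circ P_{i,1},\qquad P_{i,j}\text{ proximal maps}.$$
The class also contains local passes over $k$ minibatches in a fixed order. Throughout, we put
$$n=k+1,\qquad\phi=\frac\pi n,\qquad c=\cos\phi,\qquad\kappa=c^{\,n},\qquad a_k=\frac2{1+\kappa}.$$

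**Theorem 3** (a) *Let $T\in\mathcal T_k$ have a fixed point $w_\star$, and let $0<a<a_k$. Then the iterates of* (4) *converge to a fixed point of $T$, and*
$$\sum_{t\ge0}\|w_t-Tw_t\|^2\le C\|w_0-w_\star\|^2,\tag{5}$$
*where $C$ depends only on $k$ and $a$.*

(b) *For every $a\ge a_k$ there are two convex $1$-smooth losses on $\mathbb R^3$ for which FedAvg, with equal weights, $\eta=1$ and server step $a$, has both a fixed point and an orbit of period two.*

We prove part (a) in Sect. 4. The next example proves part (b).

**Two users that make the server oscillate**

Since $-\kappa\le1-2/a<1$, there is $\epsilon\in(0,\phi]$ with $\cos^k\epsilon\,\cos k\epsilon=1-2/a$. Identify $\mathbb R^2$ with $\mathbb C$, and set
$$x_j=(\mathrm e^{\mathrm i\epsilon}\cos\epsilon)^j,\qquad v_j=x_{j-1}-x_j,\qquad s_j=2^{k+1-j}.$$
The vectors $v_j$ and $x_j$ are orthogonal and have length at most 1. On $\mathbb R^2\times\mathbb R$ define the convex function
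$$g(x,s)=\max\Big\{0,\ \max_{1\le l\le k}\big(|\langle v_l,x\rangle|+s_ls-\tfrac12s_l^2\big)\Big\}.$$
Let $|\tau|\le1$ and $1\le j\le k$. At $(\tau x_j,s_j)$, the term with $l=j$ equals $s_j^2/2$. Any other term is at most $1+s_j^2/2-(s_j-s_l)^2/2$, which is smaller. So $(\tau v_j,s_j)$ is a subgradient of $g$ at this point. Since $s_{j-1}=2s_j$, this means
$$\mathsf P^1_g(\tau x_{j-1},s_{j-1})=(\tau x_j,s_j).$$

Take $f_1=\mathsf M_g^1$, so that $\mathsf G^1_{f_1}=\mathsf P^1_g$. Take $f_2=f_1\circ J$, where $J$ is the half-turn about the line $\{(\tau,0,s_0):\tau\in\mathbb R\}$. From a point of this line, the two users return points exchanged by $J$, and their average is the projection of either one onto the line. Hence
$$T(\tau,0,s_0)=\big((1-2/a)\tau,\,0,\,s_0\big),\qquad|\tau|\le1,$$
and (4) sends $\tau$ to $-\tau$. □

### 3.3 Comparison

Table 1 compares Theorem 3 with the guarantee from averagedness.

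**Table 1** Bounds on the server step size for local steps $\eta\le1/L$

| $k$ | 1 | 2 | 3 | 5 | large $k$ |
|---|---|---|---|---|---|
| Averaged operators [9–11] | $2$ | $3/2$ | $4/3$ | $6/5$ | $1+1/k$ |
| Exact threshold $a_k$ | $2$ | $16/9$ | $8/5$ | $128/91$ | $1+\pi^2/(4k)+O(k^{-2})$ |

The improvement cannot be obtained from firm nonexpansiveness alone. Multiplication by $\zeta=\mathrm e^{\mathrm i\epsilon}\cos\epsilon$ is firmly nonexpansive on $\mathbb C$, and
$$|1-a+a\zeta^k|^2=1+ak(ak-k-1)\epsilon^2+O(\epsilon^4).$$
So (4) can diverge for such maps whenever $a>1+1/k$. The proof has to use the fact that proximal maps are gradients.

With a single user, Theorem 3 applies to standard splitting methods.

**Corollary 1** *Let $f$ be convex and $L$-smooth, let $g$ be closed proper convex, and suppose $f+g$ has a minimizer. If $0<\eta\le1/L$ and $0<a<16/9$, then* (4) *with $T=\mathsf P^\eta_g\mathsf G^\eta_f$ converges to a minimizer. Likewise, if $T$ is a composition of projections onto $k$ closed convex sets and has a fixed point, then* (4) *converges for $0<a<a_k$.*

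The usual forward-backward condition is $a<2-\eta L/2$, and it is known to extend to $a<2$ when $f$ is quadratic and $\eta\le1/L$ [15]. For general $f$, Corollary 1 improves it whenever $4/9<\eta L\le1$.

## 4 Multipliers and Convergence

For $k=1$ the map $T$ is firmly nonexpansive and Theorem 3(a) is classical, so let $k\ge2$. Shift each $P_{i,j}$ along the local trajectory that starts at $w_\star$. By Theorem 1 we may then assume that $w_\star=0$ and that every $P_{i,j}$ fixes $0$. We call such a map $T$ *normalized*.

For $\omega\in[0,2\pi]$ put
$$z=\mathrm e^{\mathrm i\omega},\qquad\psi=\frac{\pi-\omega}n\in[-\phi,\phi],\qquad\text{so that}\quad(1-z)^{2/n}=|1-z|^{2/n}\mathrm e^{-\mathrm i\psi}.$$
A square-summable sequence $(x_t)_{t\in\mathbb Z}$ has transform $\hat x=\sum_tx_tz^t$. An integral without limits means $\frac1{2\pi}\int_0^{2\pi}\mathrm d\omega$, and $^*$ is the conjugate transpose.

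### 4.1 Multipliers

Call $M=\sum_{l\in\mathbb Z}\mu_lz^l$ *admissible* if its coefficients are real and absolutely summable, $\mu_l\le0$ for $l\ne0$, and $\sum_l\mu_l\ge0$. We first recall two classical facts.

**Lemma 1** ([20, 21]) *Let $P$ be a proximal map with $P(0)=0$, let $(x_t)$ be square-summable, and let $p_t=Px_t$. Then $\int\operatorname{Re}[M(\hat x-\hat p)^*\hat p]\ge0$ for every admissible $M$.*

*Proof* Write $P=\mathsf P^1_g$ with $\min g=g(0)=0$, and let $u_t=x_t-p_t\in\partial g(p_t)$. Then $0\le g(p_t)\le\langle u_t,p_t\rangle$, which is summable. This settles $M=1$. Summing $\langle u_t,p_t-p_{t-l}\rangle\ge g(p_t)-g(p_{t-l})$ over $t$ settles $M=1-z^l$. Every admissible $M$ is a nonnegative combination of these. □

**Lemma 2** (cf. [25]) *If $y_0,\dots,y_n\in\mathbb C^d$ and $y_n=\mathrm e^{\mathrm i\vartheta}y_0$ with $|\vartheta|\le\pi$, then*
$$\operatorname{Re}\sum_{j=1}^ny_{j-1}^*y_j\le\cos(\vartheta/n)\sum_{j=1}^n\|y_j\|^2.$$

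*Proof* The map $(y_0,\dots,y_{n-1})\mapsto(y_1,\dots,y_n)$ is unitary, and its $n$-th power is $\mathrm e^{\mathrm i\vartheta}\,\mathrm{id}$. Its eigenvalues therefore have real part at most $\cos(\vartheta/n)$. □

The next lemma supplies the multipliers that reach the exact threshold.

**Lemma 3** *Let $n\ge4$ and $0\le\nu\le2n-4$. Then*
$$K_\nu(\omega)=\big(2\sin\tfrac\omega2\big)^{2-2/n}\,\mathrm e^{-\mathrm i\psi}\,(\cos\psi)^{-\nu}$$
*is admissible.*

*Proof* The function $K_\nu$ is continuous on the circle, vanishes at $z=1$, and satisfies $K_\nu(2\pi-\omega)=\overline{K_\nu(\omega)}$. Its Fourier coefficients $\mu_l$ are thus real. It suffices to prove $\mu_l\le0$ for $l\ne0$, because Fejér's theorem at $z=1$ then gives absolute summability and $\sum_l\mu_l=0$. By continuity in $\nu$, we may assume $\nu>0$.

We use the following observation twice. Suppose a function $F$ on an interval has a nonnegative integral and changes sign at most once, from positive to negative. Then $FW$ has a nonnegative integral for every bounded nonincreasing $W\ge0$. Indeed, if the sign changes at $y_0$, then $FW\ge F\,W(y_0)$.

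*The coefficients $\mu_{\pm1}$.* Substituting $\delta=\pi-\omega$ gives
$$-\mu_{\pm1}=\frac1\pi\int_0^\pi\big(2\cos\tfrac\delta2\big)^{2/n}\cos\big((1\mp\tfrac1n)\delta\big)\,W(\delta)\,\mathrm d\delta,\qquad W(\delta)=\frac{(2\cos\frac\delta2)^{2-4/n}}{\cos^\nu(\delta/n)}.$$
With $W$ replaced by 1, these are the negatives of the coefficients of $z$ and $z^{-1}$ in $(1-z)^{2/n}$, namely $2/n$ and $0$. The integrands change sign once, from positive to negative. Since $n\ge4$,
$$(\log W)'\le\big(1-\tfrac2n\big)\big(2\tan\tfrac\delta n-\tan\tfrac\delta2\big)\le0.$$
The observation gives $\mu_{\pm1}\le0$.

*The other coefficients.* Both $\sin(\omega/2)$ and $\cos\psi$ have positive real part in the strip $0<\operatorname{Re}\omega<2\pi$. So $K_\nu$ extends holomorphically to the strip and continuously to its closure, with
$$K_\nu(2\pi-\bar\omega)=\overline{K_\nu(\omega)},\qquad|K_\nu(\omega)|=O\big(\mathrm e^{(1-\nu/n)|\operatorname{Im}\omega|}\big).$$
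For $y>0$ let $\chi(y)=\arctan(\tan\phi\,\tanh(y/n))$, which increases from $0$ to $\phi$. Then
$$\arg K_\nu(-\mathrm iy)=-\pi+\nu\chi,\qquad\arg K_\nu(\mathrm iy)=\pi-2\phi-\nu\chi.$$
For $l\ge1$, move the integral defining $\mu_l$ to the two lower vertical edges of the strip, and the one defining $\mu_{-l}$ to the two upper edges. This yields
$$\begin{aligned}-\mu_l&=\frac1\pi\int_0^\infty|K_\nu(-\mathrm iy)|\,\sin(\nu\chi)\,\mathrm e^{-ly}\,\mathrm dy,\\-\mu_{-l}&=\frac1\pi\int_0^\infty|K_\nu(\mathrm iy)|\,\sin(2\phi+\nu\chi)\,\mathrm e^{-ly}\,\mathrm dy.\end{aligned}$$
Both angles start in $[0,\pi/2]$, increase, and stay below $(2n-2)\phi<2\pi$. So each integrand changes sign at most once, from positive to negative. We have shown that the integrals are nonnegative for $l=1$. The observation with $W=\mathrm e^{-(l-1)y}$ extends this to all $l\ge1$. □

### 4.2 Two Inequalities for the Averaged Update

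Let $T\in\mathcal T_k$ be normalized, let $(x_t)$ be any square-summable sequence, and put $r_t=x_t-Tx_t$. Given admissible $M_1,\dots,M_k$, define
$$Q(x^0,\dots,x^k)=\operatorname{Re}\sum_{j=1}^kM_j\,(x^j-x^{j-1})^*x^j.$$
By Lemma 1, the local iterates $x_t^0=x_t$, $x_t^j=P_{i,j}x_t^{j-1}$ of any user $i$ satisfy
$$\int Q(\hat x^0,\dots,\hat x^k)\le0.\tag{6}$$
Our first consequence of (6) will control the frequencies near $z=1$.

**Lemma 4** $\int\operatorname{Re}\big[(1-z)^{2/n}\,\hat r^*\hat x\big]\ge0$.

*Proof* Take every $M_j=(1-z)^{2/n}$, which is admissible by the binomial series. Put $x^n=x^0$, and apply Lemma 2 to $y_j=\mathrm e^{-\mathrm ij\psi}x^j$ with $\vartheta=-n\psi$. This gives
$$Q(x^0,\dots,x^k)+\operatorname{Re}\big[(1-z)^{2/n}(x^0-x^k)^*x^0\big]\ge0.$$
Integrate, use (6), and average over the users. □

The threshold enters through the second consequence.

**Lemma 5** *There are a constant $A\in\{0,1\}$ and Hermitian forms*
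$$\Pi_\omega(x,r)=\pi_0(\omega)\|x\|^2+\operatorname{Re}[\pi_1(\omega)\,r^*x]+\pi_2(\omega)\|r\|^2,$$
*with continuous coefficients depending only on $k$, such that:*

1. *$\int\Pi_\omega(\hat x,\hat r)\le0$ for all $T$ and $(x_t)$ as above;*
2. *$\pi_0=O(|1-z|^2)$ and $\pi_1=-A+O(|1-z|)$;*
3. *$\Pi_\omega\big(1,(1-\bar z)/a\big)>0$ whenever $0<\omega<2\pi$ and $0<a<a_k$.*

*Proof* **The case $k\ge3$.** Let $\varrho=\cos\psi/c$ and take
$$M_j=c^{2(k-j)}K_{2(k-j)}=|1-z|^{2-2/n}\,\mathrm e^{-\mathrm i\psi}\varrho^{2(j-k)}.$$
These are admissible by Lemma 3. With $y_j=\varrho^j\mathrm e^{-\mathrm ij\psi}x^j$ for $0\le j\le k$,
$$Q=|1-z|^{2-2/n}\varrho^{1-2k}\sum_{j=1}^k\big(c\|y_j\|^2-\operatorname{Re}y_{j-1}^*y_j\big).$$
By Lemma 2 with $y_n=-y_0$, the sum is at least $-c\|y_0\|^2-\operatorname{Re}y_0^*y_k$. Hence $Q\ge\Pi_\omega(x^0,x^0-x^k)$, where
$$\Pi_\omega(x,r)=-V\Big(\frac{\kappa\|x\|^2}{\cos^k\psi}+\operatorname{Re}\big[\mathrm e^{-\mathrm ik\psi}x^*(x-r)\big]\Big),\qquad V=|1-z|^{2-2/n}\varrho^{1-k}.$$
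This form is affine in $r$, so averaging (6) over the users gives property 1. Property 2 holds with $A=0$, because $V=O(|1-z|)$ and $\kappa\cos^{-k}\psi+\cos k\psi$ vanishes at $\psi=\pm\phi$.

For property 3, use $\bar z=-\mathrm e^{\mathrm in\psi}$ to get
$$\Pi_\omega\big(1,\tfrac{1-\bar z}a\big)=V\Big(F(\psi)+\big(\tfrac1a-\tfrac1{a_k}\big)(\cos\psi+\cos k\psi)\Big),$$
where
$$F(\psi)=\tfrac{1+\kappa}2\cos\psi-\tfrac{1-\kappa}2\cos k\psi-\kappa\cos^{-k}\psi.$$
We have $\cos\psi+\cos k\psi=2\cos\frac{n\psi}2\cos\frac{(k-1)\psi}2>0$ for $|\psi|<\phi$, so it remains to show $F\ge0$. The function $F$ is even, $F(0)=F(\phi)=0$, and
$$\frac{F'(\psi)}{\sin\psi}=\frac{(1-\kappa)k}2\,\frac{\sin k\psi}{\sin\psi}-\frac{1+\kappa}2-\frac{\kappa k}{\cos^{n}\psi}.$$
The right side decreases on $(0,\phi)$, since $\sin k\psi/\sin\psi=\sum_{l=0}^{k-1}\cos((k-1-2l)\psi)$ does. Thus $F$ first rises and then falls on $[0,\phi]$, and $F\ge0$.

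**The case $k=2$.** Take the admissible multipliers
$$M_1=1+\tfrac32(1-z),\qquad M_2=1+\tfrac{21}4(1-z)+\tfrac94(1-\bar z),$$
and let $R_j=\operatorname{Re}M_j\ge1$. With $\xi=\cot(\omega/2)$ and $X=\xi^2$,
$$(1+X)M_1=4+X-3\mathrm i\xi,\qquad(1+X)M_2=16+X-6\mathrm i\xi.$$
Since $(1+X)^2(4R_1R_2-|M_2|^2)=3X(4+X)\ge0$, the form $Q$ is convex in $(x^1,x^2)$. By Jensen's inequality, (6) remains true for the averages of the users' local iterates. Minimizing over $x^1$ gives property 1 for
$$\Pi_\omega(x,r)=R_2\|x-r\|^2-\frac{\|\overline{M_1}\,x+M_2(x-r)\|^2}{4R_1}.$$
Here $\pi_0=-|M_1-M_2|^2/(4R_1)$, while $\pi_1$ is smooth and equals $-1$ at $z=1$. So property 2 holds with $A=1$.

Finally, put $h=2/a-1>1/8$. The pair $(1,(1-\bar z)/a)$ is proportional to the pair $(x,r)$ with $x=\xi+\mathrm i$ and $x-r=\xi-\mathrm ih$. For this pair,
$$\begin{aligned}4(1+X)^2R_1\Pi_\omega&=4(4+X)(16+X)(X+h^2)-X(17-6h+2X)^2-\big(4-16h-(2+h)X\big)^2\\&=(3h^2+20h+8)X^2+(12h^2+148h-17)X+16(8h-1).\end{aligned}$$
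All three coefficients are positive, which proves property 3. □

### 4.3 Proof of Theorem 3(a)

Fix $0<a<a_k$. The constants $C$ below depend only on $k$ and $a$.

*Step 1: the bound* (5) *holds for absolutely summable orbits of normalized maps.* Extend such an orbit by zero to $t<0$, and put $r_t=w_t-Tw_t$. Then $\hat r$ is bounded. Transforming (4), and telescoping $\|w_t\|^2$, we get
$$(1-z)\hat w=w_0-az\hat r,\qquad\int\operatorname{Re}\hat r^*\hat w=\frac{\|w_0\|^2}{2a}+\frac a2\int\|\hat r\|^2.\tag{7}$$

Let $q(\omega)=\Pi_\omega(-az/(1-z),1)$. It is continuous on $(0,2\pi)$, and it is positive there by property 3 and homogeneity. By property 2, $\Pi_\omega(x,r)+A\operatorname{Re}r^*x$ is a form in $((1-z)x,r)$ with bounded coefficients. Substituting the first identity of (7), and using $\operatorname{Re}[-az/(1-z)]=a/2$, gives
$$\Pi_\omega(\hat w,\hat r)+A\operatorname{Re}\hat r^*\hat w\ge\big(q+\tfrac{Aa}2\big)\|\hat r\|^2-C\|w_0\|\big(\|w_0\|+\|\hat r\|\big).$$
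Integrate, and apply property 1 and the second identity of (7). The terms with $Aa/2$ cancel, leaving
$$\int q\|\hat r\|^2\le C\|w_0\|^2+C\|w_0\|\int\|\hat r\|.\tag{8}$$

Next let $\Lambda=|1-z|^{2/n-1}$, which is integrable and at least $1/2$, and let $\tilde q=a\operatorname{Re}[z(1-z)^{2/n-1}]$. Lemma 4 and (7) give
$$\int\tilde q\|\hat r\|^2\le\|w_0\|\int\Lambda\|\hat r\|.\tag{9}$$
As $z\to1$ we have $\tilde q/\Lambda\to a\sin\phi>0$. Away from $z=1$, the function $\tilde q$ is bounded and $q$ is bounded away from zero. Hence there are $\epsilon,\epsilon'>0$ with $q+\epsilon\tilde q\ge\epsilon'\Lambda$ on $(0,2\pi)$.

Put $D^2=\int\Lambda\|\hat r\|^2$, which is finite. Adding $\epsilon$ times (9) to (8) and applying the Cauchy-Schwarz inequality gives $\epsilon'D^2\le C\|w_0\|^2+C\|w_0\|D$. Thus $D\le C\|w_0\|$, and (5) follows from Parseval's identity.

*Step 2: the bound holds for all orbits.* We use a continuation argument in the spirit of [22]. For $\theta\in[0,1]$, the map $\theta T$ is a normalized member of $\mathcal T_k$, obtained by scaling each $P_{i,k}$. Call $\theta$ *good* if all orbits of $S_\theta=(1-a)\,\mathrm{id}+a\theta T$ are absolutely summable. Since $0<a<2$, the value $0$ is good.

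Fix $\theta_1<1$, and let $\theta\le\theta_1$ be good. We have $\|w-\theta Tw\|\ge(1-\theta_1)\|w\|$, so Step 1 gives
$$\sum_t\|S_\theta^tw\|^2\le C(1-\theta_1)^{-2}\|w\|^2.$$
Hence there is $N$, depending only on $k$, $a$ and $\theta_1$, such that every $w$ has a time $1\le t\le N$ with $\|S_\theta^tw\|\le\|w\|/4$.

All the maps $S_\theta$ are 3-Lipschitz and fix $0$, and $\|S_\theta w-S_{\theta'}w\|\le2|\theta-\theta'|\|w\|$. By induction,
$$\|S^t_\theta w-S^t_{\theta'}w\|\le2t\,3^{t-1}|\theta-\theta'|\,\|w\|.$$
If $|\theta-\theta'|\le3^{-N}/(8N)$, every orbit of $S_{\theta'}$ therefore halves its norm within $N$ steps. It then decays geometrically, so $\theta'$ is good. Finitely many such moves lead from $0$ to $\theta_1$, so every $\theta<1$ is good.

Thus (5) holds for $\theta T$ with a constant independent of $\theta<1$. Letting $\theta\uparrow1$ in each finite partial sum proves (5) for $T$.

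*Step 3: convergence.* Since $\mathrm{id}-T$ is monotone, every fixed point $w$ satisfies
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2+a^2\|r_t\|^2.$$
By (5), $\|w_t-w\|$ converges and $r_t\to0$. So the orbit has a cluster point, and this point is fixed. Taking it as $w$ shows that the whole orbit converges to it. □

## 5 Conclusions

We determined all safe positive parameters of the grand scheme with proximal updates, and the exact range of safe server steps for FedAvg with any number of local steps. In both cases the obstructions are simple: homogeneous problems in the first, and a two-user oscillation in the second. For many local steps, the server can go beyond the average by about $\pi^2/4$ times as much as averagedness allows. The server step does not change the fixed points of FedAvg, which in general differ from the minimizers of $\sum_i\lambda_if_i$ [3, 8].

Three questions remain. The threshold $a_k$ is the worst case over $\eta\le1/L$, and we have not determined its dependence on a prescribed smaller value of $\eta L$. We have not treated $\beta\ne1$ with several local gradient steps. Finally, our counterexample averages two users, so we do not claim that the bounds of Corollary 1 are sharp for a single composition.
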